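# $H_\infty$-Optimal Preview Controllers Can Have Nearly Maximal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether $H_\infty$ preview controllers for discrete-time linear plants approach the optimal non-causal controller. Liu and Seiler proved that, as the preview length $p$ grows, the optimal gain tends to the non-causal gain and the optimal regret tends to zero. They left open the convergence of the $H_\infty$ controller itself. For each $m\ge2$ we construct a stable plant, with a singular state matrix, whose optimal regret decays exponentially in $p$. Yet for $m-1$ of every $m$ values of $p$, every $H_\infty$-optimal controller has nearly the largest regret that its gain allows. With nonsingular, uniformly well-conditioned state matrices, this failure can persist up to a preview length proportional to the state dimension $n_x$. We then prove a converse under standard LQR assumptions. The Riccati $H_\infty$ controller has regret within a plant-dependent factor of optimal for at least one of any $n_x$ consecutive large values of $p$. This holds for all large $p$ if the state matrix is nonsingular or the disturbance is scalar.

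## I. INTRODUCTION

This paper concerns the regret of $H_\infty$ controllers that see the disturbance $p$ steps ahead. For linear time-invariant (LTI) plants, Liu and Seiler [1] showed that the optimal $H_\infty$ level $\gamma_{\infty,p}$ converges to the non-causal level $\gamma_{nc}$, and that the optimal regret level $\gamma_{R,p}$ converges to zero. These limits refer to two different controllers. The natural strengthening is that the $H_\infty$ controller itself converges to the non-causal one, which [1] lists as future work. For closed-loop maps in the induced norm, this means exactly that its regret vanishes.

Regret-optimal control reduces to a Nehari problem [2] and accommodates preview by state augmentation [3]. Predictive controllers have regret that decays exponentially in the preview length [4]. For $H_\infty$ control without preview, [5] bounds regret from above in terms of the distance between the actual and worst-case disturbances. The $H_\infty$ preview literature provides fixed-size Riccati solutions [6] and conditions under which the optimal level saturates at a finite lag [7]. To our knowledge, earlier work does not show that $H_\infty$ optimality can keep the regret large as $p\to\infty$.

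We establish three results.

1. **The regret need not vanish** (Theorem 1). On one fixed plant, every $H_\infty$-optimal controller has nearly maximal regret on a unit impulse, for a set of preview lengths of density $1-1/m$. Nonlinear and time-varying controllers are included. This plant has a singular state matrix, which [1] excludes. Within the assumptions of [1], the failure occurs over arbitrarily long finite ranges of $p$, while the constants in the convergence estimate of [1] stay bounded.
2. **These restrictions are necessary** (Theorem 2). For large $p$, the failure cannot occur at $n_x$ consecutive preview lengths, whereas Theorem 1 gives runs of length $(n_x-12)/8$. It cannot occur for infinitely many $p$ if the state matrix is nonsingular or the disturbance is scalar. Doubling the optimal gap $\gamma_{\infty,p}^2-\gamma_{nc}^2$ also removes it.
3. **One actuator suffices** (Theorem 3). With two disturbances and a singular state matrix, the regret of every optimal LTI controller can stay bounded away from zero for all large even $p$.

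The construction draws on two ideas from operator theory. In Parrott's completion problem [8], small off-diagonal entries can force a large corner entry. In matrix Nehari problems, the best approximant need not depend continuously on the data [9]. Our plant makes this effect recur as the preview grows.

## II. PROBLEM FORMULATION

The plant and cost are
$$
x(t+1)=Ax(t)+B_dd(t)+B_uu(t),\qquad J=\sum_{t\in\mathbb Z}x(t)^\top Qx(t)+u(t)^\top Ru(t),
$$
where $x,d,u$ have dimensions $n_x,n_d,n_u$. The assumptions in [1] are:

- (i) $Q\succeq0$ and $R\succ0$;
- (ii) $(A,B_u)$ is stabilizable;
- (iii) $A$ is nonsingular;
- (iv) $(A,Q)$ has no unobservable mode on the unit circle.

We always assume (i), (ii) and (iv), and we state (iii) when it is used.

Disturbances belong to $\ell_2(\mathbb Z)$ and vanish for all sufficiently negative $t$. A *$p$-step preview controller* $K$ chooses $u(t)$ as any function of $\{d(s):s\le t+p\}$, with $u(t)=0$ if these samples all vanish. The plant starts at rest, and we require $x,u\in\ell_2$. Every disturbance sample is thus announced $p$ steps ahead, as in the augmented synthesis of [1, Sec. III] with zero initial state. The non-causal controller $K_{nc}$ minimizes $J$ over all $\ell_2(\mathbb Z)$ trajectories.

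**Definition 1.** The gain and regret of $K$ are given by
$$
\gamma(K)^2=\sup_{d\ne0}\frac{J(K,d)}{\|d\|^2},\qquad 
\operatorname{Reg}(K)^2=\sup_{d\ne0}\frac{J(K,d)-J(K_{nc},d)}{\|d\|^2}.
$$
Their infima over $p$-step preview controllers are $\gamma_{\infty,p}$ and $\gamma_{R,p}$. We write $\gamma_{nc}=\gamma(K_{nc})$ and $g_p=\gamma_{\infty,p}^2-\gamma_{nc}^2$.

Every controller satisfies $\operatorname{Reg}(K)\le\gamma(K)$. By least-squares orthogonality,
$$
J(K,d)-J(K_{nc},d)=\|Q^{1/2}(x-x_{nc})\|^2+\|R^{1/2}(u-u_{nc})\|^2 .
$$
Hence $\operatorname{Reg}(K)$ is the induced-norm distance between the two closed loops.

## III. BACKGROUND: HANKEL OPERATORS AND THE RICCATI CONTROLLER

This section collects known facts in the form needed later. Transfer functions use the delay variable $\lambda$, and $S^\sim(\lambda)=S(1/\lambda)^\top$. The Toeplitz operator with symbol $S$ on $\ell_2(\mathbb N_0)\cong H^2$ is denoted by $T_S$.

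Let $X$ be the stabilizing solution of the LQR Riccati equation, and put
$$
H=R+B_u^\top XB_u,\quad K_x=H^{-1}B_u^\top XA,\quad \tilde A=A-B_uK_x,\quad S=(I-\lambda^{-1}\tilde A^\top)^{-1}XB_d .
$$
With $\bar u=u+K_xx$, summing the Riccati identity along an $\ell_2$ trajectory gives
$$
J=\langle\bar u,H\bar u\rangle+2\langle Sd,B_u\bar u+B_dd\rangle-\langle d,B_d^\top XB_dd\rangle .
$$
Completing the square, as in [2], [10], yields
$$
J=\|e\|^2+\langle d,\Phi d\rangle,\qquad e(t)=v(t)+\sum_{k\ge1}N_kd(t+k), \tag{1}
$$
where $N_k=H^{-1/2}B_u^\top(\tilde A^\top)^kXB_d$, $\;v=H^{1/2}\bar u+N_0d$, and
$$
\Phi=B_d^\top S+S^\sim B_d-B_d^\top XB_d-S^\sim B_uH^{-1}B_u^\top S. \tag{2}
$$
Choosing a preview controller is equivalent to choosing $v\in\ell_2$ with the same preview. The non-causal controller gives $e=0$. Thus $\|e\|^2=J(K,d)-J(K_{nc},d)$ and $\gamma_{nc}^2=\|\Phi\|_\infty$.

For $\gamma>\gamma_{nc}$, the matrix Fejér–Riesz theorem gives
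$$
\gamma^2I-\Phi=W^\sim W. \tag{3}
$$
Here $W^{\pm1}$ are causal and stable, and $\det(I-\lambda\tilde A)\,W(\lambda)$ is a real polynomial matrix of degree at most $n_x$.

The next lemma is the standard Hankel characterization of the two optimal levels; compare [2], [11].

**Lemma 1.** Let $\Gamma_p=[N_{p+1+i+k}]_{i,k\ge0}$. Then $\gamma_{R,p}=\|\Gamma_p\|$ and $\gamma_{\infty,p}^2=\|T_\Phi+\Gamma_p^*\Gamma_p\|$.

*Proof.* If $d$ is supported on $t>p$, then $v(t)=0$ for $t\le0$. Hence $(e(-i))_{i\ge0}=\Gamma_p\,(d(p+1+k))_{k\ge0}$, which proves both lower bounds.

Nehari's theorem [12] states that the $L^\infty$ distance from a symbol to $H^\infty$ is attained and equals the norm of its Hankel operator. This gives $\gamma_{R,p}\le\|\Gamma_p\|$. If $\gamma>\gamma_{nc}$ and $\gamma^2\ge\|T_\Phi+\Gamma_p^*\Gamma_p\|$, then $\|\Gamma_pT_W^{-1}\|\le1$. The same theorem then gives an LTI preview controller with $\|e\|\le\|Wd\|$, that is, with gain at most $\gamma$. ∎

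The proof applies to any representation (1) in which choosing $v$ is equivalent to choosing the controller.

For $\gamma>\gamma_{\infty,p}$, let $K_{p,\gamma}$ be the *Riccati controller* of [1, Thm. 2]. It uses the stabilizing solution $\hat X\succeq0$ of the $H_\infty$ Riccati equation [13, Thm. 9.2] for the augmented state $\hat x(t)=(x(t),d(t),\dots,d(t+p-1))$. At time $t$ it minimizes $u(t)^\top Ru(t)+\hat x(t+1)^\top\hat X\hat x(t+1)$.

The form $\hat x^\top\hat X\hat x$ is the open-loop sup–inf value of the remaining game; see also [6]. Indeed, completing the squares shows that the saddle feedback keeps the criterion at or below this value for every disturbance. If the disturbance is frozen at its saddle trajectory, the criterion is convex in $u$ and stationary at the saddle, which gives the reverse inequality. Therefore $K_{p,\gamma}$ chooses $u(t)$ to minimize
$$
\sup_{d(s),\ s>t+p}\ \ \inf_{u(s),\ s>t}\ \big(J-\gamma^2\|d\|^2\big), \tag{4}
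$$
where all trajectories lie in $\ell_2$.

## IV. MAIN RESULTS

### A. The lower bound

Let $d^\circ$ be a unit impulse in the second disturbance channel.

**Theorem 1.** Fix an integer $m\ge2$ and $0<\rho\le1/100$, and put $\tau_p=\rho^{4p+2m+4}$. For each $\nu\in[0,1/2]$ and integer $L\ge1$ there is a stable plant with $n_u=n_d=2$ and $n_x=8m+4L$ that satisfies (i), (ii) and (iv), and satisfies (iii) exactly when $\nu>0$. It has the following properties for every $p\ge0$ such that $m\nmid p+1$ and $\nu^L\le\tau_p$.

1. $\gamma_{R,p}\le2\rho^{p+1}$ and $\gamma_{\infty,p}^2\le1+2\rho$. The input $u=0$ costs at most $2\rho$ on $d^\circ$.
2. Every $p$-step preview controller with $\gamma(K)^2\le\gamma_{\infty,p}^2+\tau_p$ satisfies
$$
J(K,d^\circ)-J(K_{nc},d^\circ)\ \ge\ 1-20\rho .
$$

Such controllers have $\operatorname{Reg}(K)^2\le\gamma(K)^2\le1+3\rho$, so their regret is nearly maximal for small $\rho$. For $\nu=0$ the theorem covers every $p$ with $m\nmid p+1$.

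Informally, the impulse makes the plant slightly more vulnerable to a large disturbance that may follow in the first channel. An optimal controller has no margin, so it must hedge with a large input. The hedge is wasted when nothing follows.

*Proof.* **Step 1: the plant.** For $k\ge1$ let $\bar k=m\lceil k/m\rceil$, and define
$$
N_k=\begin{bmatrix}\rho^k\,\mathbf 1_{m\mid k}&\rho^k\\ \rho^{k+\bar k}&0\end{bmatrix},\qquad 
N(\lambda)=\sum_{k\ge1}N_k\lambda^{-k},\qquad 
\Phi_0=\begin{bmatrix}1+\rho&0\\0&\rho\end{bmatrix}.
$$
Then $\sum_{k>p}\|N_k\|\le1.5\rho^{p+1}$ for all $p\ge0$. In particular, $\Phi_0-N^\sim N\succ0$ on the unit circle.

Put $\alpha=\rho^m$ and $q(\lambda)=(1-\alpha\lambda^m)(1-\alpha^2\lambda^m)$. The product $q^\sim N$ is a polynomial in $1/\lambda$ of degree at most $2m$. By Fejér–Riesz, $\Phi_0-N^\sim N=Y^\sim Y$, where $qY$ is a real $2\times2$ polynomial of degree at most $2m$. Using the all-pass function $\theta=\lambda^{2m}q^\sim/q$, define four signals
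$$
z=\begin{bmatrix}\theta\,(u+\sqrt2\,Nd)\\ Yd\end{bmatrix}.
$$
Each row has denominator $q$ and numerators of degree at most $2m$. Realize each row in observer canonical form with $2m$ states. The eigenvalues have modulus $\rho$ or $\rho^2$.

Feed each $z_i$ into a system
$$
\xi(t+1)=\nu\Sigma\,\xi(t)+(1,0,\dots,0)^\top z_i(t),
$$
where $\Sigma$ is the $L\times L$ cyclic shift. Let the state cost be the sum of the squared first coordinates of these four systems, and let $R=I$. The resulting $A$ is Schur, and it is nonsingular exactly when $\nu>0$. With $\mu=\nu^L$, the cost is
$$
J_\mu=\Big\|\frac{\lambda}{1-\mu\lambda^L}\,z\Big\|^2+\|u\|^2 .
$$
Consequently, for all $u$ and $d$,
$$
J_0=\|\sqrt2\,u+Nd\|^2+\langle d,\Phi_0d\rangle,\qquad (1+\mu)^{-2}J_0\le J_\mu\le(1-\mu)^{-2}J_0 . \tag{5}
$$
Steps 2 and 3 treat $\nu=0$. In that case (1) holds with $v=\sqrt2u$ and $\Phi=\Phi_0$, and $\gamma_{nc}^2=1+\rho$.

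**Step 2: an upper bound on the optimal level.** Choose $j\in\{2,\dots,m\}$ with $m\mid p+j$. Put $\delta=\rho^{p+1}$ and $\epsilon=\rho^{p+j}/(1-\alpha^2)$. Grouping the coordinates by channel gives
$$
\Gamma_p=\begin{bmatrix}\epsilon U&\delta V\\ \epsilon\delta Z&0\end{bmatrix}. \tag{6}
$$
Here $V=aa^\top$ with $a=(\rho^i)_{i\ge0}$, and $0<Z_{ik}\le V_{ik}$ for all $i,k$.

To describe $U$, let $f_r$, for $0\le r<m$, have entry $\sqrt{1-\alpha^2}\,\alpha^i$ at position $r+im$ for each $i\ge0$, and zeros elsewhere. These vectors are orthonormal, and
$$
U=\sum_{r+s=j-1}f_rf_s^\top+\alpha\sum_{r+s=j-1+m}f_rf_s^\top .
$$
Thus $\|U\|=1$ and $Uf_{j-1}=f_0$. Since $j\ge2$, we have $U_{00}=0$, and hence $a^\top Ua\le(1-\rho)^{-2}-1$. All the matrices have nonnegative entries, so
$$
\left\|\begin{bmatrix}VU\\Z\end{bmatrix}\right\|^2\le\left\|\begin{bmatrix}VU\\V\end{bmatrix}\right\|^2\le\|a\|^2\big(\|a\|^2+a^\top Ua\big)\le1+2.1\rho .
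$$
Put $\kappa=1-\delta^2\|V\|^2$. Using $2\delta\langle VUf,h\rangle\le\kappa\|h\|^2+\delta^2\|VUf\|^2/\kappa$, we obtain for all $f,h\in\ell_2$
$$
\|Uf+\delta Vh\|^2+\delta^2\|Zf\|^2\le\big(1+(1+3\rho)\delta^2\big)\|f\|^2+\|h\|^2 .
$$
Take $f=\epsilon d_1$ and $h=d_2$. Lemma 1 gives
$$
g_p\le\epsilon^2\big(1+(1+3\rho)\delta^2\big). \tag{7}
$$

**Step 3: the forced input.** Suppose $\gamma(K)^2\le\gamma_{\infty,p}^2+7\tau_p$. Since $7\tau_p\le\rho\epsilon^2\delta^2$, (7) shows that every disturbance satisfies
$$
\|e\|^2\le g\|d_1\|^2+(1+g)\|d_2\|^2,\qquad g:=\epsilon^2\big(1+(1+4\rho)\delta^2\big)\le2\rho^4 . \tag{8}
$$
Shift time so that $d^\circ$ occurs at time $p+1$. Let $\varphi=\sqrt2\,u_2(j-1)$ be the value produced by $K$ on $d^\circ$. Define $d'$ by $d_2'=d_2^\circ$ and
$$
d_1'(t)=0\ \ (t\le p),\qquad \big(d_1'(p+1+k)\big)_{k\ge0}=\frac{2}{\epsilon\delta}f_{j-1}.
$$
The two disturbances agree up to time $p+j-1$. Hence $K$ produces the same $\varphi$ on $d'$.

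On $d'$, (6) gives $(e_1(-i))_{i\ge0}=2f_0/\delta+\delta a$. Since $a^\top f_0\ge1$, this sequence has squared norm at least $4/\delta^2+4$. In the second channel,
$$
e_2(j-1)=\varphi+\sum_{i\ge0}(N_{p+1+im})_{21}\,d_1'(p+j+im)=\varphi+2b,\qquad b=\frac{(1-\alpha^2)^{3/2}}{1-\alpha^3}\ge1-2\rho^4 .
$$
Inequality (8) for $d'$ therefore implies
$$
\frac4{\delta^2}+4+(\varphi+2b)^2\le\frac4{\delta^2}+4(1+4\rho)+1+g .
$$
It follows that $\varphi\le-2b+\sqrt{1+16\rho+g}\le-1+9\rho$.

On $d^\circ$ we have $e_2(j-1)=\varphi$, because $(N_k)_{22}=0$. Thus
$$
J_0(K,d^\circ)\ge\rho+\varphi^2\ge1-17\rho . \tag{9}
$$

**Step 4: general $\nu$.** Let $\mu\le\tau_p$. All the plants are stable, so they admit the same maps $d\mapsto u$ as controllers. By (5) and (7), $\gamma_{\infty,p}^2\le1+2\rho$.

If $K$ is within $\tau_p$ of the optimal squared gain for $J_\mu$, then by (5) it is within $5\mu+2\tau_p\le7\tau_p$ of that for $J_0$. By (9), its excess cost on $d^\circ$ is at least
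$$
(1+\mu)^{-2}(1-17\rho)-(1-\mu)^{-2}\rho\ge1-20\rho .
$$
The zero input costs at most $(1-\mu)^{-2}(\rho+2.25\rho^2)\le2\rho$ on $d^\circ$. Finally, by (5), the controller $\sqrt2u(t)=-\sum_{k=1}^pN_kd(t+k)$ has squared regret at most $2.3\delta^2+5\mu\le4\delta^2$. ∎

The next statement lies entirely within the assumptions of [1].

**Corollary 1.** For each integer $\bar p\ge0$ there is a plant satisfying (i)–(iv), with $n_x=112\bar p+240$, such that the following holds for every even $p\le\bar p$. The optimal regret satisfies $\gamma_{R,p}\le2\cdot128^{-p-1}$, while every $H_\infty$-optimal controller has $\operatorname{Reg}(K)\ge0.9$.

Moreover, the norms of $A,A^{-1},B_u,B_d,Q,R^{\pm1},X$ are bounded, and $\tilde A$ is exponentially stable, uniformly in $\bar p$.

*Proof.* Take $m=2$, $\rho=2^{-7}$, $\nu=1/2$ and $L=28(\bar p+2)$ in Theorem 1. The matrix $A$ is block triangular. One diagonal block is fixed, and the other is half an orthogonal matrix. The off-diagonal block, $B_u$, $B_d$ and $Q$ have norms independent of $L$. This bounds $A^{\pm1}$ and gives $\|A^k\|\le c\,2^{-k}$ uniformly.

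The open-loop cost bounds $X$. The LQR input from a unit initial state therefore has uniformly bounded energy, and so does the state. Hence $\sum_k(\tilde A^k)^\top\tilde A^k$ is uniformly bounded. It defines a Lyapunov function that gives uniform exponential stability. ∎

The constants in the exponential estimate of [1, Appendix] can thus be chosen uniformly on this family. No estimate in terms of those constants can make the regret of $H_\infty$-optimal controllers tend to zero.

### B. The converse

Return to a general plant. If $N_k=0$ for all $k\ge1$, then (4) gives $e=0$ and the regret of $K_{p,\gamma}$ is zero. Otherwise take a minimal realization $N_k=CF^{k-1}G$, $k\ge1$, of order $n\le n_x$, normalized so that $F^\top F+C^\top C=I$. Define
$$
\mathcal Cf=\sum_{k\ge0}F^kGf_k,\qquad c_F=\sum_{k\ge0}\|F^k\| .
$$
The observability map is an isometry, so $\gamma_{R,p}=\|F^p\mathcal C\|$. Since $\mathcal C$ is onto, $\|F^p\|\le c_0\gamma_{R,p}$ for some constant $c_0$.

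Let $\Psi=\gamma_{nc}^2I-\Phi$ and $T=T_\Psi\succeq0$, and let $\Pi$ be the orthogonal projection onto $\ker T$. For $g=\gamma^2-\gamma_{nc}^2>0$, take $W$ from (3) and write $W^{-1}=\sum_{i\ge0}W_i'\lambda^i$. With $\bar G=\sum_iF^iGW_i'$,
$$
T_W^*T_W=T+g,\qquad \mathcal CT_W^{-1}f=\sum_{k\ge0}F^k\bar Gf_k .
$$
Set $B=F^p\bar G$ and
$$
P=\sum_{k\ge0}F^kBB^\top(F^k)^\top=F^p\,\mathcal C(T+g)^{-1}\mathcal C^*(F^p)^\top .
$$
Lemma 1 gives $P\prec I$ whenever $\gamma>\gamma_{\infty,p}$. Although $W^{-1}$ blows up as $g\to0$, the following bounds are uniform.

**Lemma 2.** There is a constant $c_1$, depending only on the plant, such that for all $g>0$
$$
0\preceq\mathcal C(T+g)^{-1}\mathcal C^*-g^{-1}\mathcal C\Pi\mathcal C^*\preceq c_1I,\qquad\|\bar GW\|_\infty\le c_1 .
$$

The Appendix contains the proof. The next lemma needs a margin only for $FPF^\top$, which corresponds to one more step of preview. It therefore remains useful as $\gamma$ decreases to the optimal level.

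**Lemma 3.** If $\gamma>\gamma_{\infty,p}$ and $\|FPF^\top\|\le1-\eta$ with $\eta>0$, then
$$
\operatorname{Reg}(K_{p,\gamma})\le5c_1c_F^2\,\eta^{-2}\|F^p\| .
$$

*Proof.* We first derive a recursion for the closed loop. It is a form of the central Nehari solution [14].

Put $\omega(t)=(Wd)(t+p)$ and $\zeta(t)=\sum_{k\ge0}F^kB\omega(t+1+k)$. Then $J-\gamma^2\|d\|^2=\|e\|^2-\|\omega\|^2$, and $e(t)-C\zeta(t)$ is known at time $t$. Also,
$$
\zeta(t-1)=F\zeta(t)+B\omega(t).
$$
The inner infimum in (4) sets $e(s)=0$ for $s>t$. The remaining objective is strictly concave in the future of $\omega$, because $P\prec I$. Let $\hat\zeta(t)$ be the value of $\zeta(t)$ at the maximizer. The corresponding errors are
$$
e_t(s)=e(s)+CF^{t-s}\big(\hat\zeta(t)-\zeta(t)\big),\qquad s\le t .
$$
Stationarity in the future of $\omega$ gives $\hat\zeta(t)=P\sum_{s\le t}(CF^{t-s})^\top e_t(s)$. Stationarity in $u(t)$ gives $e_t(t)=0$. With $y(t)=\sum_{s<t}(CF^{t-1-s})^\top e_t(s)$, these conditions become
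$$
\hat\zeta(t)=PF^\top y(t),\qquad e(t)=C\big(\zeta(t)-PF^\top y(t)\big). \tag{10}
$$
For $s<t$ we have
$$
e_t(s)-e_{t-1}(s)=CF^{t-1-s}\big[F\hat\zeta(t)+B\omega(t)-\hat\zeta(t-1)\big].
$$
Multiply by $(CF^{t-1-s})^\top$ and sum over $s<t$. The left side becomes $y(t)-F^\top y(t-1)$, and the right side becomes the bracket. With $M=I-FPF^\top$ and $\Lambda=I-P$, we obtain
$$
My(t)=\Lambda F^\top y(t-1)+B\omega(t), \tag{11}
$$
where $y(t)=0$ for sufficiently negative $t$.

We now bound the gain of (11). Put $D=I-FF^\top$, so that $0\preceq D\preceq I$ and
$$
M=\Lambda+BB^\top=F\Lambda F^\top+D. \tag{12}
$$
Suppose $(M-\lambda\Lambda F^\top)\xi=b$ with $|\lambda|=1$. By (12),
$$
2\operatorname{Re}\xi^*b\ge2\xi^*M\xi-\xi^*\Lambda\xi-\xi^*F\Lambda F^\top\xi\ge\|D\xi\|^2 .
$$
Multiplying the equation for $\xi$ by $F$ and using (12) also gives $(F-\lambda I)M\xi=Fb-\lambda D\xi$. Since $M\succeq\eta I$ and $\|(F-\lambda I)^{-1}\|\le c_F$,
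$$
\eta\|\xi\|\le c_F\Big(\|b\|+\sqrt{2\|\xi\|\,\|b\|}\Big).
$$
As $c_F\ge1\ge\eta$, this implies $\|\xi\|\le4c_F^2\eta^{-2}\|b\|$.

The matrix $M^{-1}\Lambda F^\top$ is similar to $(M^{-1/2}\Lambda^{1/2})(\Lambda^{1/2}F^\top M^{-1/2})$, which is a product of contractions by (12). The bound just proved excludes eigenvalues on the unit circle. Hence (11) is stable and $\|y\|\le4c_F^2\eta^{-2}\|B\omega\|$.

Finally, $\|\zeta\|\le c_F\|B\omega\|$, and $\|B\omega\|\le c_1\|F^p\|\,\|d\|$ by Lemma 2. Substitution into (10) completes the proof. ∎

**Theorem 2.** Assume (i), (ii) and (iv). There are constants $c,p_0$ and a set $\mathcal S$, depending only on the plant, such that $\mathcal S$ contains at least one of any $n_x$ consecutive nonnegative integers and the following holds. For $p\ge p_0$ and $\gamma>\gamma_{\infty,p}$,
$$
\operatorname{Reg}(K_{p,\gamma})\le c\,\gamma_{R,p}
$$
in each of these cases:

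- (a) $p\in\mathcal S$;
- (b) $\gamma^2-\gamma_{nc}^2\ge2g_p$;
- (c) $A$ is nonsingular or $n_d=1$.

In cases (a) and (c), some LTI controller with gain exactly $\gamma_{\infty,p}$ obeys the same bound.

*Proof.* Put $\sigma_p=\|F^p\mathcal C\Pi\|^2$. Since $P\prec I$ for every $\gamma>\gamma_{\infty,p}$, Lemma 2 gives
$$
\sigma_p\le g_p<g,\qquad\|FPF^\top\|\le\sigma_{p+1}/g+c_1\|F^p\|^2 .
$$
Observability implies $\|F^n\|<1$. Put $\beta=\max\{\|F^n\|^{2/n},1/2\}<1$, and choose $p_0$ so that $c_1\|F^{p_0}\|^2\le(1-\beta)/2$. By Lemma 3 with $\eta=(1-\beta)/2$, the claimed bound holds whenever $p\ge p_0$ and $\sigma_{p+1}\le\beta g$.

(a) Let $\mathcal S=\{p:\sigma_{p+1}\le\beta\sigma_p\}$. Since $\sigma_{p+n}\le\beta^n\sigma_p$, this set meets every block of $n$ consecutive integers. On $\mathcal S$ we have $\sigma_{p+1}\le\beta g$.

(b) Here $\sigma_{p+1}\le\sigma_p\le g/2\le\beta g$.

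(c) We claim that either $\Psi\equiv0$ or $\det\Psi\not\equiv0$. This is clear for $n_d=1$. If $A$ is nonsingular, then so is $\tilde A=(I+B_uR^{-1}B_u^\top X)^{-1}A$. Hence $S(0)=0$, and (2) gives $\Psi(0)=\gamma_{nc}^2I$. This proves the claim when $\gamma_{nc}>0$, and $\Psi\equiv0$ when $\gamma_{nc}=0$.

If $\det\Psi\not\equiv0$, then $\Pi=0$ and every $\sigma_p$ vanishes. If $\Psi\equiv0$, then $g_p=\gamma_{R,p}^2$ and $\operatorname{Reg}(K_{p,\gamma})^2\le g$. In that case either $g<2\gamma_{R,p}^2$ or (b) applies.

For the last assertion, let $\gamma\downarrow\gamma_{\infty,p}$ and take a weak-* limit point in $L^\infty$ of the transfer functions from $d$ to $e$. The limit retains the coefficients $N_k$ for $k>p$, so it comes from an LTI preview controller. Both gain and regret are weak-* lower semicontinuous. ∎

Thus, for any choice of levels $\gamma_p>\gamma_{\infty,p}$, every plant has $\liminf_p\operatorname{Reg}(K_{p,\gamma_p})=0$. Theorem 1 shows that the limit superior can be close to $\gamma_{nc}$. With $\nu=0$ and $L=1$, it also shows that the block length $n_x$ in (a) is optimal up to a constant factor. Part (b) explains why the tolerance $\tau_p$ must be exponentially small, since $g_p\le\gamma_{R,p}^2$.

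## V. EXAMPLES

Theorem 2(c) shows that a persistent failure needs two disturbance channels. The first example shows that it needs only one control input.

**Theorem 3.** There are a constant $c_2>0$ and a stable plant satisfying (i), (ii) and (iv), with singular $A$, $n_u=1$ and $n_d=2$, such that the following holds. For every sufficiently large even $p$, $H_\infty$-optimal LTI controllers exist, and each has $\operatorname{Reg}(K)\ge c_2$.

*Proof.* Repeat Step 1 of Theorem 1 with $m=2$, $\nu=0$, $L=1$, and with $N$ replaced by $[1\ \ 1]N$. The factor $Y$ exists because $4.5\rho^2<\rho$. For even $p$,
$$
\Gamma_p=\big[\epsilon(U+\delta Z)\ \ \ \delta V\big],\qquad U=f_0f_1^\top+f_1f_0^\top .
$$
The symmetric matrices $U,V,Z$ do not depend on $p$. Their ranges span a fixed finite-dimensional space of exponentially decaying sequences.

Lemma 1 gives $0<g_p\le3\epsilon^2$, and its proof shows that the optimum is attained by an LTI controller. At the optimal level, $W=\operatorname{diag}(\sqrt{g_p},\sqrt{1+g_p})$ and $\|\Gamma_pW^{-1}\|=1$. Moreover,
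$$
g_p\epsilon^{-2}\,\Gamma_pW^{-2}\Gamma_p^*=(U+\delta Z)^2+O(\delta^2).
$$
The matrix $U$ has simple eigenvalues $\pm1$, with eigenvectors $\psi_\pm=(f_0\pm f_1)/\sqrt2$, and no other nonzero eigenvalue. The perturbed eigenvalues are $\pm1+\delta\psi_\pm^\top Z\psi_\pm+O(\delta^2)$. Their squares differ by
$$
2\delta\,(f_0^\top Zf_0+f_1^\top Zf_1)+O(\delta^2),
$$
and the coefficient of $\delta$ is positive. A perturbation of order $\delta^2$ across this gap moves the top eigenvector by $O(\delta)$. Hence $\Gamma_pW^{-2}\Gamma_p^*$ has a top unit eigenvector $\psi=\psi_++O(\delta)$. Put $\hat\psi(\lambda)=\sum_i\psi_i\lambda^i$. Since $\hat\psi_+(-1)=0$, we have $\hat\psi(-1)=O(\delta)$.

We finish with the classical maximizing-vector argument [12]. Let $E=[E_1\ E_2]$ be the map from $d$ to $e$ under an optimal LTI controller, so that $\|EW^{-1}\|\le1$. Place $\psi_i$ at time $-i$. The signal $W^{-1}E^*\psi$ has norm at most one, and its restriction to $t>p$ is the unit vector $W^{-1}\Gamma_p^*\psi$. It therefore vanishes for $t\le p$. Its second component gives
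$$
|E_2(\lambda)|\,|\hat\psi(\lambda)|=\frac{\delta\,|a^\top\psi|}{|1-\rho\lambda|}\qquad\text{for almost all }|\lambda|=1 .
$$
Let $\lambda\to-1$. Since $a^\top\psi\to a^\top\psi_+>0$ and $\hat\psi(-1)=O(\delta)$, we conclude that $\operatorname{Reg}(K)\ge\|E_2\|_\infty\ge c_2$. ∎

The second example shows that Theorem 2(c) does not extend from closed-loop maps to feedback gains. Take $A=2$, $B_u=B_d=R=1$ and $Q=0$. Assumptions (i)–(iv) hold, $K_x=3/2$, $\Phi=0$, and Lemma 1 gives $\gamma_{\infty,p}=2^{-p}$.

The variable $\xi(t)=x(t)+\sum_{k=0}^{p-1}2^{-k-1}d(t+k)$ obeys
$$
\xi(t+1)=2\xi(t)+u(t)+2^{-p}d(t+p).
$$
With $s=4^{-p}/\gamma^2<1$, the stabilizing Riccati solution is the form $3\xi^2/(1-s)$. The gain of $K_{p,\gamma}$ on $x(t)$ is therefore $6/(4-s)$. For every $p$ it tends to $2$ as $\gamma\downarrow\gamma_{\infty,p}$, so the limiting gain never approaches $K_x$.

## VI. CONCLUSIONS

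The two limits in [1] need not be achieved by one sequence of $H_\infty$-optimal controllers. With a singular state matrix, optimality can force nearly maximal regret at all but an arbitrarily small fraction of preview lengths. With a nonsingular state matrix, the closed loop of the Riccati controller converges at the optimal rate. Even then, well-conditioned plants can require a preview proportional to the state dimension before this convergence sets in. For every plant satisfying (i), (ii) and (iv), designing at twice the optimal gap gives regret of optimal order for all large $p$.

## APPENDIX

*Proof of Lemma 2.* The main step is to show that
$$
\mathcal C(I-\Pi)=\Xi\,T^{1/2}\quad\text{for some bounded operator }\Xi . \tag{13}
$$
If $\Psi\equiv0$, then $\Pi=I$ and we take $\Xi=0$. Otherwise we use [15, Thm. 2]. It states that a nonzero rational spectrum with no poles on the unit circle has a factorization $\Psi=W_0^\sim W_0$, where $W_0$ has no poles in $|\lambda|\le1$ and has a rational right inverse $W_0^R$ with no poles in $|\lambda|<1$. Thus $\|T^{1/2}f\|=\|W_0f\|$ and $\ker T=\{f\in H^2:W_0f=0\}$.

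First, $\Pi$ preserves exponential decay. This is trivial if $W_0$ is square, since then $\Pi=0$. Otherwise the Smith–McMillan form gives a polynomial matrix $\Omega_0$ that has a polynomial left inverse and whose columns span the right kernel of $W_0$. Then $\ker T=\Omega_0H^2$. Multiplying $\Omega_0$ on the right by the inverse of the outer spectral factor of $\Omega_0^\sim\Omega_0\succ0$ gives a rational inner function $\Omega$ with $\ker T=\Omega H^2$. Hence $\Pi=T_\Omega T_\Omega^*$, and both factors preserve exponential decay.

It follows that $\ell(f):=\mathcal C(I-\Pi)f=\sum_kL_kf_k$ has exponentially decaying coefficients $L_k$. By Cauchy's estimates, $\ell$ extends to all functions analytic in the open disc, and for some $r<1$,
$$
\|\ell(f)\|\le c\max_{|\lambda|=r}\|f(\lambda)\| .
$$

Let $\chi$ be a common denominator of $W_0^R$ with no zeros in the open disc. For $f\in H^2$, the function $\chi\,(f-W_0^RW_0f)$ lies in $\ker T$, and so does each of its polynomial multiples. The map $\ell$ vanishes on $\ker T$. Multiplying by the Taylor polynomials of $1/\chi$ and passing to the limit on $|\lambda|=r$ gives $\ell(f)=\ell(W_0^RW_0f)$. Therefore
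$$
\|\ell(f)\|\le c'\max_{|\lambda|=r}\|(W_0f)(\lambda)\|\le c''\|W_0f\|=c''\|T^{1/2}f\| .
$$
Define $\Xi(T^{1/2}f)=\ell(f)$, extend by continuity, and set $\Xi=0$ on $\ker T$. This proves (13).

The first assertion of the lemma now follows from
$$
\mathcal C(T+g)^{-1}\mathcal C^*=g^{-1}\mathcal C\Pi\mathcal C^*+\Xi\,T(T+g)^{-1}\Xi^* .
$$

For the second assertion, fix $\xi\in\mathbb R^n$ and put $k=(T+g)^{-1}\mathcal C^*\xi$. Then
$$
Wk=T_W^{-*}\mathcal C^*\xi=\bar G^\top(I-\lambda F^\top)^{-1}\xi .
$$
On the unit circle this gives
$$
W^\sim\bar G^\top(I-\lambda F^\top)^{-1}\xi=(\Psi+gI)k .
$$
We have $\|gk\|\le\|\mathcal C\|\,\|\xi\|$. By (13), $T^{1/2}k=T(T+g)^{-1}\Xi^*\xi$, so
$$
\|\Psi k\|_{L^2}\le\|\Psi\|_\infty^{1/2}\,\|T^{1/2}k\|\le\|\Psi\|_\infty^{1/2}\,\|\Xi\|\,\|\xi\| .
$$
Letting $\xi$ range over a basis and multiplying on the right by $I-\lambda F^\top$ shows that $\bar GW$ is bounded in $L^2$, uniformly in $g>0$.

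By (3), the functions $\bar GW$ lie in one finite-dimensional space, namely the polynomial matrices of degree at most $n_x$ divided by $\det(I-\lambda\tilde A)$. The $L^2$ and $L^\infty$ norms are equivalent on this space, which completes the proof. ∎
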